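# Optimal covariance confidence bounds for stable and Lorentzian count laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of estimating the operator norm of the normalized covariance deficit of a count law with $m$ categories and total count $k$. For real-stable laws with unknown mean, Schubr obtained a confidence bound from $O(mk^2\varepsilon^{-2}\log(m/\delta))$ observations. We show that $\Theta((m+\log(1/\delta))/\varepsilon^2)$ observations are necessary and sufficient for every $k\ge2$. The upper bound holds for all Lorentzian laws and for the whole deficit matrix. For the norm, our interval also adapts to the unknown mean: $m$ is replaced by the number of categories needed to hold all but order $\varepsilon$ of the balls in expectation. A matching lower bound determines the minimax error over Lorentzian laws at every mean vector, up to universal constants. A polynomial-time version replaces $\log(1/\delta)$ by $\log(1/\delta)\min\{k,\log(1/\delta)\}$. The constants are explicit but large.

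**Keywords.** covariance estimation; count distributions; local minimax rates; Lorentzian polynomials; real-stable polynomials.

## 1 Introduction and relation to previous work

Place $k\ge2$ balls at random in $m$ categories, and let $A$ be the vector of counts, with mean $\mu$. The normalized covariance deficit $D$, defined in (2), measures how far $\operatorname{Cov}(A)$ falls below the multinomial covariance with the same mean. We ask how accurately $\|D\|$ can be estimated from independent copies of $A$ when $\mu$ is unknown and may have arbitrarily small entries.

For real-stable laws, Schubr [1, Theorem 3.1] gives an upper confidence bound with slack $O(\varepsilon)$ from $O(mk^2\varepsilon^{-2}\log(m/\delta))$ observations. His lower bound is $\Omega(m/\varepsilon^2)$, at $k=2$ and constant confidence. These are the best previous bounds known to us. We remove the factors $k^2$ and $\log m$, make the confidence term additive, and weaken stability to the Lorentzian property. We also identify the rate at each mean vector. Let $t_s$ be the sum of all but the $s$ largest entries of $\mu$, and put

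$$\psi_n(\Lambda)=\min_{1\le s\le m}\Big\{t_s+\sqrt{\frac{s+\Lambda}{n}}\Big\}.\tag{1}$$

Theorems 3.1 and 6.1 show that the minimax error over Lorentzian laws with mean $\mu$, from $n$ observations at confidence $1-\delta\ge2/3$, has order

$$\min\{1,\ t_1,\ \psi_n(\log(8/\delta))\}.$$

The first two terms are a priori bounds on $\|D\|$. The third is attained without knowledge of $\mu$.

General results do not give these rates directly. The number $\|D\|/(k-1)$ is the maximal correlation of two balls, and the concentration bound for such quantities in [2] depends on the smallest marginal. Optimal heavy-tailed covariance estimators [3, 4] assume bounded kurtosis, which fails for rare categories. We use a quadratic statistic whose diagonal correction cancels this kurtosis. Its variance is bounded through the spectral gap of Anari, Liu, Oveis Gharan and Vinzant [5]. Chen and Wang [6] prove related Poincaré inequalities for count vectors.

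From [1] we take the diagonal bound on $D$ and its use in controlling normalization error and omitted categories. Median-of-means estimation over a net is standard [7]. Our efficient estimator uses the barrier of Batson, Spielman and Srivastava [8], in the form developed by Allen-Zhu, Liao and Orecchia [9]. Srivastava and Vershynin [10] used such barriers to remove logarithms from covariance estimation. Local rates with a bulk term and a tail term are familiar from goodness-of-fit testing [11, 12]. Our hard instances belong to the antiferromagnetic family that Lee, Oh and Seo [13, Theorem 3.1] showed to be Lorentzian.

## 2 Lorentzian counts and a quadratic statistic

Let $p(x)=\mathbb E\prod_i x_i^{A_i}$, which is homogeneous of degree $k$. The law is *stable* if $p$ does not vanish when all variables lie in the open upper half-plane. It is *Lorentzian* if $p$ and all its nonzero partial derivatives, of every order, are log-concave on the positive orthant. We use three facts of Brändén and Huh [14, Proposition 2.2 and Theorems 2.10, 2.25, 2.30].

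- **(F1)** Stable count laws are Lorentzian.
- **(F2)** Partial differentiation preserves the Lorentzian property. So does substitution $p(x)\mapsto p(\Pi x)$ when $\Pi$ has nonnegative entries.
- **(F3)** A degree-$k$ form with all coefficients positive is Lorentzian if the Hessian of each partial derivative of order $k-2$ has at most one positive eigenvalue.

Put $q=\mu/k$, $M=\operatorname{diag}(\mu)$, $\|z\|_\mu^2=\sum_i\mu_iz_i^2$ and $\mu(E)=\sum_{i\in E}\mu_i$. Let $J$ be the joint law of the categories of two balls drawn without replacement. Define

$$G=M-\operatorname{Cov}(A),\qquad \Gamma=G-\frac{\mu\mu^T}{k}=k(k-1)(qq^T-J),\qquad D=M^{-1/2}\Gamma M^{-1/2}.\tag{2}$$

Diagonal matrices are inverted on their support. This $D$ is the deficit of [1].

**Lemma 2.1 (Basic domination).** *For a Lorentzian law,*

$$\mathbb E\prod_ix_i^{A_i}\le e^{\mu^T(x-\mathbf 1)}\qquad(x\ge0),\tag{3}$$

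$$0\preceq\Gamma\preceq G\preceq M,\qquad |G_{ij}|\le\mu_i\mu_j,\qquad D_{ii}\le\mu_i,\qquad \|D\|\le\min\{1,t_1\}.$$

*Proof.* The concave function $\log p$ lies below its tangent plane at $\mathbf 1$, which gives (3). Its Hessian there is $-G$, so $0\preceq G\preceq M$. Since $G\mathbf 1=\mu$, Cauchy–Schwarz gives $(\mu^Tz)^2\le k\,z^TGz$, so $\Gamma\succeq0$. The entrywise bounds follow from $G_{ii}=\mu_i^2-\mathbb EA_i(A_i-1)\le\mu_i^2$.

The matrix $M^{-1/2}GM^{-1/2}=D+\sqrt q\sqrt q^{\,T}$ has top eigenvalues $1$ and $\|D\|$. Delete the row and column of the largest mean. By interlacing, $\|D\|$ is at most the remaining trace, which is at most $t_1$. □

The assertions about $G$, and (3), also hold in degrees below two. For $\mu_i>0$, let $A^{[i]}$ have generating polynomial $\partial_ip/\mu_i$. Its law is that of the remaining balls given that a randomly chosen ball is in category $i$. It is Lorentzian, and

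$$\mathbb EA^{[i]}_j=\mu_j-G_{ij}/\mu_i\le2\mu_j.\tag{4}$$

**Lemma 2.2 (Relabeling).** *Relabel the balls independently according to a stochastic matrix $\Pi$. The new law is Lorentzian, with $\Gamma'=\Pi^T\Gamma\Pi$ and $\|D'\|\le\|D\|$. If the relabeling merges all categories outside $H$ into one, then $\|D\|\le\|D'\|+\mu(H^c)$.*

*Proof.* The new polynomial is $p(\Pi x)$, with $q'=\Pi^Tq$ and $J'=\Pi^TJ\Pi$. Jensen's inequality gives $\|\Pi z\|_\mu\le\|z\|_{\mu'}$, hence $\|D'\|\le\|D\|$. If $P$ is the coordinate projection onto $H$, then

$$\|D\|\le\|D^{1/2}PD^{1/2}\|+\operatorname{tr}D^{1/2}(I-P)D^{1/2}\le\|PDP\|+\mu(H^c).$$

The $H\times H$ blocks of $D$ and $D'$ coincide. □

The next lemma is the spectral gap of [5], written for counts. We include the standard local-to-global proof.

**Lemma 2.3 (Poincaré inequality).** *For every real function $f$ on $\mathbb Z_{\ge0}^m$,*

$$\operatorname{Var}f(A)\le\sum_i\mu_i\,\mathbb E\big[f(A^{[i]}+e_i)-f(A^{[i]})\big]^2.$$

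*Proof.* List the categories of the balls in uniformly random order as $I_1,\dots,I_k$. Put $f_j=\mathbb E[f(A)\mid I_1,\dots,I_j]$ and $\Delta_j=\mathbb E(f_j-f_{j-1})^2$.

Fix $1\le j<k$ and condition on $I_1,\dots,I_{j-1}$. The remaining balls have a Lorentzian law by (F2). Write $f_j-f_{j-1}=\phi(I_j)$ and $X=f_{j+1}-f_{j-1}$. Exchangeability, and the inequality $J\preceq qq^T$ for the conditional law, give

$$\mathbb EX[\phi(I_j)+\phi(I_{j+1})]=2\mathbb E\phi(I_j)^2,\qquad \mathbb E[\phi(I_j)+\phi(I_{j+1})]^2\le2\mathbb E\phi(I_j)^2.$$

By Cauchy–Schwarz, $\mathbb EX^2\ge2\mathbb E\phi(I_j)^2$. Averaging yields $\Delta_j+\Delta_{j+1}\ge2\Delta_j$. Therefore

$$\operatorname{Var}f(A)\le k\Delta_k\le k\,\mathbb E[f(A)-f(A-e_{I_k})]^2,$$

which is the claim. □

For an independent copy $A'$ of $A$, define

$$F=\tfrac12\operatorname{diag}(A+A')-\tfrac12(A-A')(A-A')^T-\tfrac1{2k}(AA'^T+A'A^T).\tag{5}$$

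**Lemma 2.4 (A degree-free variance bound).** *We have $\mathbb EF=\Gamma$. For all $z,w\in\mathbb R^m$,*

$$\mathbb E(z^TFw)^2\le16\|z\|_\mu^2\|w\|_\mu^2,\qquad z^TFz\ge-\tfrac12[z^T(A-A')]^2.\tag{6}$$

*Proof.* The mean follows from (2). The last inequality follows from $(z^TA)^2\le k\sum_iz_i^2A_i$ and the arithmetic–geometric mean inequality.

Let $\|z\|_\mu=1$ and $f(a)=\sum_iz_i^2a_i-[z^T(a-\mu)]^2$. Then $\mathbb Ef(A)=z^TGz\in[0,1]$. The terms $z_i^2$ cancel in the increment:

$$f(a+e_i)-f(a)=-2z_i\,z^T(a-\mu).$$

Apply Lemma 2.3, then (4) and $\operatorname{Cov}(A^{[i]})\preceq\operatorname{diag}(\mathbb EA^{[i]})$:

$$\operatorname{Var}f(A)\le4\sum_{i,j}(\mu_i\mu_j-G_{ij})z_i^2z_j^2+4\sum_{i:\mu_i>0}\mu_iz_i^2\frac{(Gz)_i^2}{\mu_i^2}\le8.$$

The last step uses $G\succeq0$ and $(Gz)_i^2\le G_{ii}\,z^TGz\le\mu_i^2$.

With $\xi=z^T(A-\mu)$ and $\xi'=z^T(A'-\mu)$,

$$z^TFz=\tfrac12[f(A)+f(A')]+\xi\xi'-\tfrac1k(z^TA)(z^TA').$$

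The three terms have second moments at most $5$, $1$ and $1$, and the first two are orthogonal. Thus $z^TFz$ has $L^2$ norm at most $\sqrt6+1\le4$. Polarization and the parallelogram identity give the bilinear bound. □

## 3 Optimal unknown-mean calibration

The procedures below receive only $\delta$ and independent observations of the count law.

**Theorem 3.1 (An adaptive, degree-free confidence interval).** *Let $0<\delta<1$, $L=\log(8/\delta)$ and $C=43000$. Suppose we observe $4n$ independent copies of a Lorentzian count vector with $k\ge2$.*

*(a) There is an interval $[U_-,U_+]$, computed from the data, such that with probability at least $1-\delta$,*

$$U_-\le\|D\|\le U_+,\qquad U_+-U_-\le C\,\psi_n(L).\tag{7}$$

*(b) A polynomial-time procedure satisfies (7) with $\psi_n(L\min\{k,L\})$ in place of $\psi_n(L)$.*

*(c) There is a matrix estimator with $\|\widehat D-D\|\le C\sqrt{(m+L)/n}$ with probability at least $1-\delta$.*

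Taking $s=m$ in (1) shows that $n\ge C^2(m+L)/\varepsilon^2$ gives $\|D\|\le U_+\le\|D\|+\varepsilon$. More generally, $n\ge4C^2(s+L)/\varepsilon^2$ suffices whenever $t_s\le\varepsilon/(2C)$, however large $m$ is.

Sections 3.1 and 3.2 treat a Lorentzian law on $d$ categories. Section 3.3 applies them after merging the rare categories.

### 3.1 Mean control and normalization

**Lemma 3.2 (Hellinger control).** *Let $r$ be the average of $n$ observations. With probability at least $1-e^{-L}$,*

$$h:=\sum_i(\sqrt{r_i}-\sqrt{\mu_i})^2\le(4d+2L)/n.$$

*Moreover, $|\sqrt{r(E)}-\sqrt{\mu(E)}|\le\sqrt h$ for every set $E$ of categories.*

*Proof.* We use the method of mixtures. Discard categories of mean zero, and put $a_i=\sqrt{n\mu_i}$ and $y_i=\sqrt{nr_i}$. By (3), for every real vector $u$,

$$\mathbb E\prod_i(u_i^2/a_i^2)^{y_i^2}e^{a_i^2-u_i^2}\le1.$$

At $u_i=y_i+x$ with $x\ge0$, the $i$th factor is at least $\exp\{(y_i-a_i)^2-2x^2\}$. This is immediate if $y_i=0$. Otherwise use $\log(y_i/a_i)\ge1-a_i/y_i$, and $\log(1+v)\ge v-v^2/2$ at $v=x/y_i$.

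Integrate over independent normal $u_i$ with mean $a_i$ and variance $2$. The $i$th integral is at least

$$\frac{e^{(y_i-a_i)^2/2}}{\sqrt{4\pi}}\int_0^\infty e^{-5x^2/2}\,dx=\frac{e^{(y_i-a_i)^2/2}}{\sqrt{40}}.$$

Hence $\mathbb Ee^{nh/2}\le40^{d/2}\le e^{2d}$, and Markov's inequality applies. The last assertion is the Euclidean triangle inequality. □

For the rest of this subsection and the next, fix $\Lambda\ge L$ and condition on $r$. Assume that

$$\gamma:=\sqrt{(d+\Lambda)/n}\le1/16,\qquad h\le4\gamma^2.\tag{8}$$

Put $R=\operatorname{diag}(r)$ and $V=\frac1{16}R^{-1/2}FR^{-1/2}$, with $F$ formed from two fresh observations.

Requiring every $r_i$ to be accurate would cost a factor $\log d$. We instead treat the badly underestimated categories as contamination. Let $\mathcal G=\{i:0<\mu_i\le4r_i\}$. Let $V^\circ$ be $V$ with the rows and columns outside $\mathcal G$ set to zero, and let $B=\mathbb EV^\circ$. These three objects appear only in the analysis.

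**Lemma 3.3 (Normalization).** *For all unit vectors $x,y$,*

$$\mathbb P(V\ne V^\circ)\le32\gamma^2,\qquad \mathbb E(x^TV^\circ y)^2\le1.\tag{9}$$

*Also $B\succeq0$, $B_{ii}\le r_i$ and $\|16B-D\|\le9\gamma$.*

*Proof.* For $i\notin\mathcal G$ we have $\mu_i\le4(\sqrt{\mu_i}-\sqrt{r_i})^2$, so $\mu(\mathcal G^c)\le4h$. The matrices $V$ and $V^\circ$ agree unless $A$ or $A'$ has a ball outside $\mathcal G$, an event of probability at most $8h$. The moment bound follows from (6), because $\mu_i/r_i\le4$ on $\mathcal G$.

Let $T$ be diagonal, with entries $\sqrt{\mu_i/r_i}$ on $\mathcal G$ and zero elsewhere. Then $16B=TDT\succeq0$. The bound $D_{ii}\le\mu_i$ gives $B_{ii}\le r_i$ and

$$\|(T-I)D^{1/2}\|_F^2\le\sum_{i\in\mathcal G}\frac{\mu_i}{r_i}(\sqrt{\mu_i}-\sqrt{r_i})^2+\mu(\mathcal G^c)\le4h\le16\gamma^2.$$

Since $\|D\|\le1$, expanding gives $\|TDT-D\|\le8\gamma+16\gamma^2\le9\gamma$. □

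### 3.2 Two spectral estimators

Let $V_1,\dots,V_n$ be independent copies of $V$, formed from $2n$ observations.

**Lemma 3.4 (Median of means).** *There is an estimator with $\|\widehat B-B\|\le256\gamma$ with probability at least $1-e^{-L}$.*

*Proof.* Form blocks of size $b=\lfloor1/(256\gamma^2)\rfloor\ge1/(512\gamma^2)$. There are at least $255(d+L)$ complete blocks. Fix a unit vector $x$. By (9) and Chebyshev's inequality, a block average of $x^TV_tx$ misses $x^TBx$ by more than $\sqrt{8/b}\le64\gamma$ with probability at most $1/8+32\gamma^2b\le1/4$. By Hoeffding's inequality, the median $\operatorname{med}(x)$ of these averages does so with probability at most $e^{-255(d+L)/8}\le9^{-d}e^{-L}$.

Take a union bound over a $1/4$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le9^d$. Let $\widehat B$ minimize $\max_{x\in\mathcal N}|x^T\widehat Bx-\operatorname{med}(x)|$ among symmetric matrices. Then

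$$\|\widehat B-B\|\le2\max_{x\in\mathcal N}|x^T(\widehat B-B)x|\le256\gamma.\qquad\square$$

The efficient estimator filters the $V_t$ in one pass. For symmetric $S$, put

$$\Phi(S)=\min_{c>\lambda_{\max}(S)}\Big\{c+\frac d{\gamma^2}\operatorname{tr}(cI-S)^{-1}\Big\}.$$

Start with $S_0=0$. At step $t$, let $c$ be the minimizer for $S_{t-1}$, and set

$$K=(cI-S_{t-1})^{-1},\quad \Omega=\frac{d}{\gamma^2}K^2,\quad \alpha_t=\operatorname{tr}(\Omega V_t),\quad \beta_t=\operatorname{tr}(\Omega V_tKV_t)\ge0.$$

Let $\chi_t$ be the indicator of the event

$$\operatorname{tr}(KV_tKV_t)\le1/4,\qquad |\alpha_t|\le1/\gamma,\qquad \beta_t\le1/\gamma.\tag{10}$$

Put $S_t=S_{t-1}+\chi_tV_t$, and output $\widehat\lambda=\max\{0,\lambda_{\max}(S_n)/n\}$.

**Lemma 3.5 (Barrier filter).** *If $\Lambda=L\min\{k,L\}$, then $\big|\widehat\lambda-\|B\|\big|\le412\gamma$ with probability at least $1-4e^{-L}$.*

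*Proof.* Write $\lambda=\|B\|$. We use the following bound twice. Suppose adapted variables $X_t\le1/\gamma$ have conditional means at most $a$ and conditional second moments at most $v$. Then, with probability at least $1-e^{-L}$,

$$\frac1n\sum_tX_t\le a+(v+1)\gamma.\tag{11}$$

Indeed, $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb Ee^{\gamma\sum X_t}\le e^{n(\gamma a+\gamma^2v)}$, and $L\le n\gamma^2$.

*Rejections.* The first-order condition for $c$ is $\operatorname{tr}\Omega=1$, so $\operatorname{tr}K\le\gamma$ by Cauchy–Schwarz. Let $\alpha_t^\circ,\beta_t^\circ$ be computed from $V_t^\circ$. Condition on the past and expand in an eigenbasis of $K$. By (9),

$$\mathbb E\operatorname{tr}(KV_t^\circ KV_t^\circ)\le\gamma^2,\qquad \mathbb E\alpha_t^\circ\le\lambda,\qquad \mathbb E(\alpha_t^\circ)^2\le1,\qquad \mathbb E\beta_t^\circ\le\gamma.$$

By Markov's inequality and (9), the event $\mathcal E_t=\{\chi_t=1,\ V_t=V_t^\circ\}$ fails with conditional probability at most $38\gamma^2$.

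*Upper bound.* On acceptance, $E=K^{1/2}V_tK^{1/2}$ has norm at most $1/2$. Hence $cI-S_t\succ0$ and $(I-E)^{-1}\preceq I+E+2E^2$. Using the same $c$ in $\Phi(S_t)$ gives

$$\Phi(S_t)\le\Phi(S_{t-1})+3X_t,\qquad X_t=\chi_t(\alpha_t+2\beta_t)/3.$$

We have $|X_t|\le1/\gamma$. On $\mathcal E_t$, also $X_t^2\le(\alpha_t^\circ)^2/3+2\beta_t^\circ/(3\gamma)$. Separating $\mathcal E_t$ from $\{V_t\ne V_t^\circ\}$ gives the conditional bounds

$$\mathbb EX_t\le\tfrac13(\lambda+\sqrt{38}\,\gamma+2\gamma)+32\gamma\le\lambda/3+35\gamma,\qquad \mathbb EX_t^2\le33.$$

Since $\lambda_{\max}(S_n)\le\Phi(S_n)$ and $\Phi(0)=2d/\gamma\le2n\gamma$, inequality (11) yields $\widehat\lambda\le\lambda+209\gamma$.

*Lower bound.* We may assume $\lambda\ge\gamma$. Let $x$ be a unit top eigenvector of $B$. It is supported on $\mathcal G$, so $Y_t=x^TV_tx$ has mean $\lambda$ and second moment at most one. Also $\lambda x_i^2\le B_{ii}\le r_i$. Thus $w=\frac14\sqrt\gamma\,R^{-1/2}x$ satisfies $|w_i|\le1$ and $\|w\|_\mu^2\le\gamma/4$.

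Let $\zeta_t=|w^T(A-A')|\le2k$ for the pair defining $V_t$. By (6), $Y_t\ge-\zeta_t^2/(2\gamma)$. By (3), for $\theta\ge0$,

$$\mathbb Ee^{\pm\theta w^T(A-A')}\le\exp\Big\{2\sum_i\mu_i(\cosh\theta w_i-1)\Big\}\le e^{\gamma e^\theta/4}.$$

Taking $e^\theta=1/\gamma$ gives

$$\mathbb P(\zeta_t\ge u)\le3\gamma^u\qquad(u\ge0).\tag{12}$$

Apply (11) to $-\frac12\chi_tY_t\mathbf 1_{\zeta_t\le2}$, with $a=-\frac12(\lambda-\sqrt{41}\,\gamma)$ and $v=1/4$. This gives

$$\widehat\lambda\ge\frac1n\sum_t\chi_tY_t\ge\lambda-10\gamma-\frac1{2n\gamma}\sum_t\zeta_t^2\mathbf 1_{\zeta_t>2}.\tag{13}$$

Put $\ell=4n\gamma^2/L$. If $k\le L$, then $\ell\ge4k$, so no $\zeta_t$ exceeds $\ell$. If $k>L$, then $y=\gamma\sqrt n\ge L>2$ and $\ell\ge4y$, so

$$\mathbb P(\max_t\zeta_t>\ell)\le3y^2\gamma^{\ell-2}\le3y^216^{-2y}\le e^{-L}.$$

Finally, $Z_t=\zeta_t^2\mathbf 1_{2<\zeta_t\le\ell}$ satisfies $Z_t/\ell\le\zeta_t$. By (12) and $\gamma\le1/16$,

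$$\mathbb Ee^{Z_t/\ell}\le1+\frac{\mathbb EZ_te^{\zeta_t}}\ell\le1+\frac3\ell\sum_{j\ge2}(j+1)^2e^{j+1}\gamma^j\le1+\frac{800\gamma^2}\ell.$$

Thus $\sum_tZ_t\le800n\gamma^2+\ell L=804n\gamma^2$, except with probability $e^{-L}$. Substituting in (13) gives $\widehat\lambda\ge\lambda-412\gamma$. Four failure events were used in all. □

### 3.3 Selection of categories

*Proof of Theorem 3.1.* Take $\Lambda=L$ in (a) and $\Lambda=L\min\{k,L\}$ in (b). Write $\psi=\psi_n(\Lambda)$ and $g_j=\sqrt{(j+\Lambda)/n}$. Split the data into batches of sizes $n$, $n$ and $2n$.

Let $\tilde r$ be the average of the first batch. By sorting, find a set $H$ minimizing $\tilde r(H^c)+g_{|H|}$. In the other batches, merge $H^c$ into one category $*$, possibly empty. The merged law is Lorentzian, with $d=|H|+1$ categories and deficit $D'$. If $\gamma=g_d>1/16$, output $[0,1]$.

Otherwise compute $r$ from the second batch and $\widehat\lambda$ from the third. In (a) take $\widehat\lambda=\|\widehat B\|$, and in (b) use the filter. Output

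$$[U_-,U_+]=[0,1]\cap\big[16\widehat\lambda-7000\gamma,\ 16\widehat\lambda+7000\gamma+\tau\big],\qquad \tau=(\sqrt{r_*}+2\gamma)^2.$$

Condition on the first batch. By Lemmas 3.2–3.5, except with probability $5e^{-L}$,

$$\big|16\widehat\lambda-\|D'\|\big|\le(16\cdot412+9)\gamma\le7000\gamma,\qquad \mu(H^c)\le\tau\le2\mu(H^c)+32\gamma^2.$$

Lemma 2.2 now proves coverage.

For the width we may assume $\psi\le1/48$. Let $s$ attain the minimum in (1), and let $S$ index the $s$ largest means. Apply Lemma 3.2 to the first batch with $S^c$ merged. As $L>2$, we have $h\le4g_s^2\le g_s/2$ except with probability $e^{-L}$. Then, for $E=S^c$ and all $E\subseteq S$,

$$\tilde r(E)\le2\mu(E)+g_s,\qquad \mu(E)\le2\tilde r(E)+g_s.$$

The choice of $H$ gives $\tilde r(H^c)+g_{|H|}\le\tilde r(S^c)+g_s\le2\psi$. It follows that $\gamma\le3\psi\le1/16$ and

$$\mu(H^c)\le t_s+\mu(S\setminus H)\le t_s+2\tilde r(H^c)+g_s\le5\psi.$$

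Thus $\tau\le16\psi$, and the width is at most $42016\psi$. The total failure probability is at most $6e^{-L}<\delta$.

For (c), omit the merging and take $d=m$ and $\Lambda=L$. Output $16\widehat B$ if $\gamma\le1/16$, and zero otherwise. Lemmas 3.2–3.4 give the claim. □

## 4 Consequence for parity certificates

Give each category a binary label vector $\ell_i$, and let $Z=\sum_iA_i\ell_i$ modulo two. For stable laws, [1, Theorem 4.1] states the following. Suppose that $0<a<1$, that $\sum_iq_i(-1)^{v\cdot\ell_i}\ge a$ for all $v\ne0$, and that $\|D\|\le U$ with $(k-1)U(1-a^2)<a^2$. Then

$$\mathbb E(-1)^{v\cdot Z}\ge\Big[a-\sqrt{(k-1)U(1-a^2)}\Big]^k>0\qquad(v\ne0).\tag{14}$$

**Corollary 4.1 (A cheaper certificate).** *Suppose the law is stable. Let $q_0$ be the $q$-mass of the zero label, and $\widehat q_0$ its frequency among the balls of the first batch. Take $U=U_+$ from Theorem 3.1(a), and put*

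$$a=2\widehat q_0-1-10\sqrt{L/(nk)}.$$

*Report (14) if $a>0$ and $(k-1)U(1-a^2)<a^2$. With probability at least $1-\delta$, any report is correct. On the same event a report is made whenever $a_0=2q_0-1>0$, $(k-1)\|D\|\le a_0^2/2$ and $n\ge16C^2k^2(m+L)/a_0^4$.*

*Proof.* Lemma 3.2 with two merged categories gives $|\widehat q_0-q_0|\le5\sqrt{L/(nk)}$, raising the failure probability to at most $7e^{-L}<\delta$. Hence $a\le a_0\le\sum_iq_i(-1)^{v\cdot\ell_i}$, so any report is correct. Under the last hypotheses, $a\ge0.9a_0$ and $(k-1)U\le0.75a_0^2<a^2$. □

The corresponding budget from [1, Corollary 4.2], at accuracy of order $a_0^2/k$, has order $k^4m\log(m/\delta)/a_0^4$.

## 5 Limitations of pair information

The matrix concentration step of [1] uses only the pair structure $D\succeq0$. Under that hypothesis alone, the factor $k^2$ is necessary. The higher-order information in Lemma 2.3 is therefore essential to our improvement.

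**Proposition 5.1 (The pair hypothesis costs $k^2$).** *There are two-category count laws with $D\succeq0$, one with $\|D\|\ge1/3$ and one with $D=0$, such that any test with both errors at most $1/3$ needs at least $(2k-1)^2/3$ observations.*

*Proof.* With two categories, the nontrivial eigenvalue of $D$ is $(k-1)(q_1^2-J_{11})/(q_1q_2)$. If $A_1$ is uniform on $\{0,1\}$, it equals $(k-1)/(2k-1)\ge1/3$. Now replace $A_1$ by $k$ with probability $\pi=(2k-1)^{-2}$. Then $q_1=1/(2k-1)$ and $J_{11}=\pi=q_1^2$, so $D=0$. The laws of $N$ observations are within total variation distance $N\pi$, whereas the test requires distance at least $1/3$. □

## 6 Matching sampling lower bounds

**Theorem 6.1 (Optimality at every mean and every degree).** *There is a universal $c>0$ with the following property. Let $m,k\ge2$, $0<\delta\le1/3$ and $L=\log(8/\delta)$. Consider any estimator of $\|D\|$ from $N$ observations that is also given the exact mean.*

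*(a) For every $\mu\ge0$ with $\sum_i\mu_i=k$, there is a Lorentzian law with mean $\mu$ under which the error is at least $c\min\{1,t_1,\psi_N(L)\}$ with probability greater than $\delta$.*

*(b) There is a stable law under which the error is at least $c\min\{1,\sqrt{(m+L)/N}\}$ with probability greater than $\delta$.*

Both parts use the usual second-moment method for a mixture. Part (b) extends the degree-two construction of [1, Theorem 6.1]. In this section $d=\lfloor m/2\rfloor$, and $\sigma,\sigma'$ are independent and uniform on $\{\pm1\}^d$.

**Lemma 6.2 (Hidden signs).** *Let laws $P_\sigma$ have likelihood ratios $\ell_\sigma$ with respect to $P_0$. Let $0\le\omega_j\le2\rho/s$ with $\sum_j\omega_j=\rho$, and put $T=\sum_j\omega_j\sigma_j\sigma'_j$. Suppose that*

$$\Xi:=\mathbb E_{\sigma,\sigma'}(\mathbb E_0\ell_\sigma\ell_{\sigma'})^N\le\mathbb Ee^{64NT^2}.\tag{15}$$

*If an $N$-sample test of $P_0$ against all $P_\sigma$ has both errors at most $\delta\le1/3$, then $N\rho^2\ge(s+L)/1400$.*

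*Proof.* The quantity $\Xi$ is the second moment of the mixture likelihood ratio. Cauchy–Schwarz applied to the test gives $\Xi\ge(1-\delta)^2/\delta\ge4/(9\delta)\ge4/3$. Since $|T|\le\rho$, we get $64N\rho^2\ge\log(4/(9\delta))\ge L/12$.

Also, $T$ is sub-Gaussian with variance proxy $2\rho^2/s$. Hence $\Xi\le(1-256N\rho^2/s)^{-1/2}$ whenever the bracket is positive. This forces $N\rho^2\ge s/586$. Combine the two bounds. □

### 6.1 Stable laws

*Proof of Theorem 6.1(b).* Put $\rho=\frac1{40}\min\{1,\sqrt{(d+L)/N}\}$ and $k_0=\lfloor k/2\rfloor$. Let $q$ be uniform on $2d$ categories $(j,\pm)$, and let $f_{(j,\pm)}=\pm\sigma_j\sqrt\rho$.

Under $P_0$, the balls are independent with law $q$, so $D=0$. Under $P_\sigma$, they are again independent: $k_0$ have law $q_i(1+f_i)$, another $k_0$ have law $q_i(1-f_i)$, and any remaining ball has law $q$. These laws are stable and have the same mean. Under $P_\sigma$ we have $\Gamma_{il}=2k_0q_if_iq_lf_l$, so $\|D\|=2k_0\rho/k\ge2\rho/3$.

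List the balls in random order as $I_1,\dots,I_k$, and let $c_l$ be the coefficient of $x^l$ in $(1-x^2)^{k_0}$. Then

$$\ell_\sigma=\sum_{S\subseteq[k]}\binom k{|S|}^{-1}c_{|S|}\prod_{a\in S}f_{I_a}.$$

Terms with different $S$ are orthogonal under $P_0$. With $\omega_j=\rho/d$, this gives

$$\mathbb E_0\ell_\sigma\ell_{\sigma'}=\sum_{l=0}^{k_0}\binom{k_0}l^2\binom k{2l}^{-1}T^{2l}\le\frac1{1-T^2}\le e^{2T^2}.$$

Lemma 6.2 with $s=d$ excludes a test with both errors at most $\delta$. An estimator that always had error below $\rho/3$ with probability $1-\delta$ would provide one. □

### 6.2 An arbitrary mean vector

*Proof of Theorem 6.1(a).* We may assume $t_1>0$. Delete the zero entries of $\mu$ and sort the rest in decreasing order.

*Choice of scale.* Put $\theta=\frac12\min\{1,t_1,\psi_N(L)\}$ and $\rho=\theta/8000$. Let $s\ge1$ be the largest index with $t_s\ge\theta$. Then $t_{s+1}<\theta$, so (1) gives $N\theta^2\le s+1+L$. In particular,

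$$N\rho^2<(s+L)/1400.\tag{16}$$

We have $\sum_{i\ge2}\min\{\mu_i,\theta/s\}\ge\theta$. To see this, use the indices $2,\dots,s+1$ if $\mu_{s+1}\ge\theta/s$, and the indices above $s$ otherwise. By monotonicity, the even indices contribute at least half of the sum. Rescaling their terms gives positive weights with

$$\sum_{j=1}^d\omega_j=\rho,\qquad \omega_j\le2\rho/s,\qquad \phi_j:=\sqrt{\omega_j/\mu_{2j}}\le1/2.$$

*The laws.* Introduce auxiliary types $0$ and $(j,\pm)$, with

$$\nu_{(j,\pm)}=\mu_{2j}/2,\quad \nu_0=k-\sum_j\mu_{2j}>0,\qquad f_{(j,\pm)}=\pm\phi_j,\quad f_0=0.$$

Thus $\sum_i\nu_if_i^2=\rho$. Call a vector *even* or *odd* according to its behavior under the flip of all signs. Let $P$ give an ordered sequence of types probability proportional to

$$\prod_{a}\lambda_{I_a}\prod_{a<b}(1-f_{I_a}f_{I_b}),\qquad\lambda_i>0.\tag{17}$$

The generating polynomial has positive coefficients. Each derivative of order $k-2$ has Hessian of the form $(c_ic_l(1-f_if_l))_{i,l}$, so $P$ is Lorentzian by (F3).

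We can choose an even $\lambda$ for which the mean is exactly $\nu$. Let $p_1$ be the generating polynomial at $\lambda=\mathbf 1$. The convex function $\log p_1(e^x)-\nu^Tx$ is invariant under the flip and under adding multiples of $\mathbf 1$. It is bounded below by a constant plus $\sum_i\nu_i(\max_lx_l-x_i)$. It therefore has an even minimizer $x$, and we take $\lambda=e^x$.

Obtain $P_\sigma$ from $P$ by exchanging $(j,+)$ and $(j,-)$ whenever $\sigma_j=-1$. Obtain $P_0$ by giving each signed ball a fresh uniform sign. To form the observed counts, send $(j,+)$ to category $2j-1$ and $(j,-)$ to category $2j$. Send each ball of type $0$ to an independent category, chosen in proportion to the part of $\mu$ not yet assigned. By Lemma 2.2, all the observed laws are Lorentzian with mean $\mu$. This last relabeling does not depend on the hypothesis.

*Separation of the norms.* Let $W$ count $k-2$ balls drawn from the model (17). As $f_0=0$, its polynomial is proportional to the second derivative of that of $P$ in the variable of type $0$. By (4), its mean is at most $4\nu$, and this mean is even. Put $h_i=\prod_l(1-f_if_l)^{W_l}$. Then

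$$\mathbb Eh_i^2\le e^{4\rho f_i^2},\qquad \mathbb Eh_i\ge e^{-4\rho f_i^2}.$$

The first bound follows from (3). The second follows from Jensen's inequality and $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. In both, the linear terms cancel by evenness. Hence $\operatorname{Var}(h_i/\mathbb Eh_i)\le24\rho f_i^2$.

The pair law of $P$ is proportional to $\lambda_i\lambda_l(1-f_if_l)\mathbb Eh_ih_l$. So, for some positive even vector $\beta$,

$$J_{il}=\beta_i\beta_l(1-f_if_l+E_{il}),\qquad |E_{il}|\le30\rho|f_if_l|\le1/8.$$

Summing over $l$, and then over $i$, shows that $\nu_i/(2k)\le\beta_i\le2\nu_i/k$. When $\nu^Tz=0$, equation (2) gives $z^T\Gamma z=-k(k-1)z^TJz$. Taking $z=f$ yields

$$f^T\Gamma f\ge k(k-1)(1-30\rho)\Big(\sum_i\beta_if_i^2\Big)^2\ge\rho^2/16.\tag{18}$$

For even $z$ with $\nu^Tz=0$, it yields

$$z^T\Gamma z\le30\rho k^2\Big(\sum_i\beta_i|f_iz_i|\Big)^2\le120\rho^2\|z\|_\nu^2.\tag{19}$$

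Since $\Gamma\mathbf 1=0$, the final bound extends to all even $z$.

Resampling the signs replaces each test vector by its even part. By (19) and Lemma 2.2, the observed null law has $\|D\|\le120\rho^2\le\rho/128$.

For an observed alternative, take $z_{2j}=-2\sigma_j\phi_j$ and all other entries zero, so that $\|z\|_\mu^2=4\rho$. Pulled back through the relabelings to $P$, this vector has odd part $f$. Even and odd vectors are $\Gamma$-orthogonal, and $\Gamma\succeq0$. Thus (18) gives $\|D\|\ge\rho/64$.

*Likelihood overlap.* It suffices to verify (15) for the ordered auxiliary types. Their unsigned indices $j_1,\dots,j_k$ have the same law under all hypotheses. Condition on these indices and ignore balls of type $0$. Under $P$, the signs $\eta_a$ have density $\ell(\eta)$, relative to uniform signs, proportional to

$$e^{-\eta^T\Sigma\eta/2},\qquad \Sigma_{ab}=\operatorname{artanh}(\phi_{j_a}\phi_{j_b}).$$

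This follows from $1\mp x=\sqrt{1-x^2}\,e^{\mp\operatorname{artanh}x}$. The Taylor coefficients of artanh are nonnegative, so $\Sigma\succeq0$. We may therefore use the Hubbard–Stratonovich identity $e^{-\eta^T\Sigma\eta/2}=\mathbb Ee^{\mathrm i\eta^Tg}$, with $g\sim N(0,\Sigma)$.

The Fourier coefficient of this function at a set $S$ of balls is $\mathbb E\prod_{a\in S}\mathrm i\sin g_a\prod_{a\notin S}\cos g_a$. It vanishes for odd $|S|$. For $|S|=2l$, Hölder's inequality bounds its modulus by $(2l-1)!!\prod_{a\in S}\Sigma_{aa}^{1/2}$. The normalizing constant of $\ell$ is at least $e^{-\operatorname{tr}\Sigma/2}$, by Jensen's inequality. With $v_j=\operatorname{artanh}(\phi_j^2)$, we obtain

$$\widehat\ell(S)^2\le(2l)!\,e^{\operatorname{tr}\Sigma}\prod_{a\in S}v_{j_a}.\tag{20}$$

By Parseval's identity, $\mathbb E_0\ell_\sigma\ell_{\sigma'}$ is the value at $y_j=\sigma_j\sigma'_j$ of the polynomial

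$$Q(y)=\mathbb E\sum_S\widehat\ell(S)^2\prod_{a\in S}y_{j_a}.$$

It has constant term one, nonnegative coefficients, and only terms of even degree.

Let $Y_j$ count the balls of index $j$, so that $\mathbb EY_j=\mu_{2j}$. For a multi-index $\alpha$, use $\binom{Y_j}{\alpha_j}x_j^{\alpha_j}\le(1+x_j)^{Y_j}$ at $x_j=\alpha_je^{-v_j}/\mu_{2j}$. Then (3) and $\alpha_j^{\alpha_j}\ge\alpha_j!$ give

$$\mathbb E\prod_je^{v_jY_j}\binom{Y_j}{\alpha_j}\le e^{\sum_j\mu_{2j}(e^{v_j}-1)}\prod_j\frac{(e^{1+v_j}\mu_{2j})^{\alpha_j}}{\alpha_j!}.$$

As $\phi_j\le1/2$, we have $e^{v_j}-1\le2\phi_j^2$ and $v_je^{1+v_j}\le4\phi_j^2$. By (20), the coefficient of $y^\alpha$ in $Q$ is therefore at most $2\,|\alpha|!\prod_j(4\omega_j)^{\alpha_j}/\alpha_j!$. Thus $Q$ is dominated coefficientwise by

$$1+2\sum_{l\ge1}\Big(4\sum_j\omega_jy_j\Big)^{2l}.$$

This domination passes to $N$th powers, and every monomial has nonnegative expectation under uniform signs. Hence

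$$\Xi\le\mathbb E\Big(1+\frac{32T^2}{1-16T^2}\Big)^N\le\mathbb Ee^{64NT^2}.$$

By (16) and Lemma 6.2, no test has both errors at most $\delta$. The norms are separated by $\rho/128$. So, under one of these laws, the estimator errs by at least $\rho/256$ with probability greater than $\delta$. □

## 7 Computation and scope

The procedure of Theorem 3.1(b) sorts the observed categories and then performs $n$ steps of linear algebra in dimension $d\le n$. We count real arithmetic operations. The minimizer in $\Phi$ need not be exact. Any $c$ at most $\gamma$ above it keeps $\operatorname{tr}\Omega\le1$ and $\operatorname{tr}K\le\gamma$, and costs at most $\gamma$ in the potential per step. This changes $209$ to $210$ in the proof of Lemma 3.5, so bisection suffices.

At fixed confidence, the efficient procedure has the same rate as Theorem 3.1(a). It also attains the optimal worst-case rate when $k$ is bounded or $L=O(\sqrt m)$. The estimators in (a) and (c) take time exponential in the number of retained categories. We have not shown that the optimal dependence on $\delta$ is attainable in polynomial time in every regime.

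For stable laws we prove worst-case optimality at every $(m,k)$. Optimality at each individual mean is proved for the Lorentzian class. The improvement over [1] is in the order of the sample size: our constants are not optimized, and for small $k$ and moderate $m$ the numerical budgets of [1] are smaller. As in [1], the structural hypothesis is assumed and is not tested from the data.

## Disclosure of AI assistance

This note was written by an AI system. Its proofs have not been machine-checked.
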